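# A Sharp Horizon for the Global Convergence of Learning Model Predictive Control on Generic Input-Constrained Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how long the horizon $N$ of Learning Model Predictive Control (LMPC) must be for the closed loop to learn the infinite-horizon optimum from every admissible first trajectory. We consider linear systems with $n$ states and $m\le n$ inputs, positive definite quadratic costs, and no state constraints. The input set is convex and defined by polynomial inequalities, of which at most $k\ge1$ are active at a time, with independent gradients. For almost every choice of the system and cost matrices, we prove that the unmodified LMPC converges geometrically to the optimum whenever
$$(N-1)(m-k)\ge 2n.$$
This horizon depends neither on the initial state nor on how long the inputs saturate. For products of $k$ Euclidean balls and $n\ge2$, the inequality is also necessary. For a box and $n\ge2$, almost every stable problem has suboptimal fixed points at every horizon.

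## I. Introduction

Model Predictive Control (MPC) optimizes over a short horizon and represents the remaining future by a terminal set and a terminal cost. LMPC [1], [2] builds both from earlier executions of a repeated task. Every execution satisfies the constraints, and the cost never increases. Whether the cost approaches the optimal one is a more delicate question.

The closest earlier result is due to Rosolia, Lian, Maddalena, Ferrari-Trecate and Jones [3]. For polyhedral state and input constraints, they prove optimality under two hypotheses: the iteration reaches a fixed point in finitely many steps, and the Linear Independence Constraint Qualification (LICQ) holds on its windows of $N-1$ stages. They also exhibit a suboptimal fixed point at which saturation destroys the LICQ. A recent multi-modal variant [4] guarantees convergence of the costs within each mode, without identifying the limits as optimal. Convergence rates are known for overlapping Schwarz methods [5], which exchange multipliers between windows and are different algorithms.

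The hypotheses of [3] concern a trajectory that is unknown until learning has ended. We ask whether a horizon can instead be fixed beforehand, for all initial states and all first trajectories. Our contributions are threefold. They concern generic linear-quadratic problems with input constraints only, as specified in Section II.

1. If $(N-1)(m-k)\ge2n$, the LICQ holds automatically along every optimal trajectory (Theorem 1).
2. Under the same inequality, LMPC converges to the optimum from every admissible initialization, at a geometric rate (Theorem 2). No convergence or constraint qualification along the run is assumed.
3. For products of balls and $n\ge2$, every shorter horizon fails on a set of problems of positive measure (Theorem 3).

For example, with six states and three inputs bounded in Euclidean norm, the exact threshold is $N=7$. If the three inputs are bounded separately, there is no finite threshold.

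The threshold has a simple interpretation. A failure of the LICQ is described by an initial state and a direction of multipliers, which have $2n-1$ degrees of freedom, and each stage imposes $m-k$ equations. The difficulty is to prove that these equations are independent. Related genericity theorems for singular trajectories in continuous time [6] perturb the dynamics in a function space, whereas here the same four matrices act at every stage. We embed the data in a non-Archimedean field, where the count becomes a count of ties between dominant modes. The use of valuations comes from tropical geometry [7], and the converse construction uses the idea of Viro's patchworking [8]. The idea of matching the multipliers of overlapping windows is from [3].

*Notation:* The set of indices of the nonzero entries of $y$ is $\operatorname{supp}y$, and $\#$ denotes cardinality. The entries of a symmetric matrix are those on or above its diagonal. A matrix is stable if its spectral radius is less than one.

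## II. Problem Formulation

We study the system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U\subseteq\mathbb R^m. \tag{1}$$

**Assumption 1.** We have $m\le n$, and the stage cost is $h(x,u)=x^\top Qx+u^\top Ru$ with $Q\succ0$ and $R\succ0$.

**Assumption 2.** The set $\mathcal U=\{u:g_l(u)\le0\ \forall l\}$ is convex, where the $g_l$ are finitely many real polynomials with $g_l(0)<0$. At each point of $\mathcal U$, at most $k$ constraints are active, where $1\le k\le m$, and their gradients are linearly independent.

Ellipsoids and $\ell_p$ balls with even $p$ have $k=1$. A product of balls has $k$ equal to the number of factors, so a box has $k=m$. We write $q=m-k$. The normal cone $\mathcal K(u)$ of $\mathcal U$ at $u$ consists of the nonnegative combinations of the active gradients. Its linear span is $\mathcal N(u)$.

A trajectory of (1) is *admissible* if $\sum_{t\ge0}h(x_t,u_t)<\infty$, in which case it tends to zero. Let $J^*(x_S)$ be the least cost from $x_0=x_S$. The admissible trajectories from $x_S$ form a closed convex subset of $\ell^2$. Hence $J^*$ is convex, and the optimal trajectory exists and is unique whenever $J^*(x_S)<\infty$.

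**Definition 1.** Let $\mathbb F$ be the field generated over $\mathbb Q$ by the coefficients of the $g_l$. The data $(A,B,Q,R)$ are *generic* if their entries are algebraically independent over $\mathbb F$.

Since $\mathbb F$ is countable, Lebesgue-almost all data are generic. For generic data, $A$ is invertible and $(A,B)$ is controllable.

## III. Learning Model Predictive Control

This section describes the controller of [2], [3]. An arbitrary admissible trajectory from $x_S$ is given at iteration $0$. Iteration $j$ starts from $x_S$, produces $(x_t^j,u_t^j)_{t\ge0}$, and has cost $J^j$.

### A. Safe Set and Value Function Approximation

Consider the stored pairs $\big(x_t^i,\sum_{s\ge t}h(x_s^i,u_s^i)\big)$ for $i\le j$ and $t\ge0$, together with their limit $(0,0)$. Their convex hull $\mathcal E^j$ is compact. The safe set $\mathcal{CS}^j$ is its projection onto the state space, and
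$$V^j(x)=\min\{c:(x,c)\in\mathcal E^j\}.$$
This function is convex and lower semicontinuous, and $V^j\ge J^*$. By averaging stored inputs, we find for each $x\in\mathcal{CS}^j$ an input $u\in\mathcal U$ with
$$h(x,u)+V^j(Ax+Bu)\le V^j(x). \tag{2}$$

### B. LMPC Policy

At time $t$ of iteration $j$, the controller minimizes
$$\sum_{s=t}^{t+N-1}h(x_{s|t},u_{s|t})+V^{j-1}(x_{t+N|t}) \tag{3}$$
subject to (1), $x_{t|t}=x_t^j$ and $x_{t+N|t}\in\mathcal{CS}^{j-1}$. It then applies $u_{t|t}$. We call the unique minimizer the *plan* at time $t$.

### C. Properties

We need a quantitative form of the monotonicity proved in [2]. For $t\ge1$, measure the change between consecutive plans by
$$d_t^2=\sum_{s=t}^{t+N-2}h\big(x_{s|t}-x_{s|t-1},\,u_{s|t}-u_{s|t-1}\big).$$

**Proposition 1.** *Under Assumptions 1–2, problem (3) is always feasible, every iteration is admissible, and*
$$\sum_{t\ge1}d_t^2\le J^{j-1}-J^j. \tag{4}$$

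**Proof.** We argue by induction on $j$. Let $\omega_t$ be the optimal value of (3). The previous trajectory gives $\omega_0\le J^{j-1}$.

Shift the plan at time $t-1$ and extend it using (2). The result is feasible at time $t$, with objective at most $\omega_{t-1}-h(x^j_{t-1},u^j_{t-1})$. The objective is the quadratic form $\sum h$ plus a convex function, so this candidate exceeds the minimum by at least $d_t^2$. Thus
$$\omega_t+d_t^2+h(x^j_{t-1},u^j_{t-1})\le\omega_{t-1}.$$
Summing over $t$ proves the claim. ∎

## IV. Optimality and Performance Improvement

Throughout this section, Assumptions 1–2 hold and the data are generic.

### A. Costates and the LICQ

A *costate sequence* of an admissible trajectory is a bounded sequence $(\lambda_t)$ satisfying
$$\lambda_t=Qx_t+A^\top\lambda_{t+1}, \tag{5a}$$
$$v_t:=Ru_t+B^\top\lambda_{t+1}\in-\mathcal K(u_t). \tag{5b}$$
The coefficients of $-v_t$ on the active gradients are the *input multipliers*. Condition (5b) is equivalent to $u_t=\varphi(B^\top\lambda_{t+1})$, where
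$$\varphi(z)=\arg\min_{u\in\mathcal U}\ (u^\top Ru+2z^\top u).$$
Let $P\succ0$ solve the Riccati equation
$$P=Q+A^\top PA-A^\top GA,\qquad G=PB(R+B^\top PB)^{-1}B^\top P. \tag{6}$$

**Lemma 1.** *(i) Let an admissible trajectory of cost $J$ and a bounded sequence $(\lambda_t)$ satisfy (5b), and put $r_t=Qx_t+A^\top\lambda_{t+1}-\lambda_t$. Any admissible trajectory with states $x_t+\xi_t$ has cost*
$$J'\ge J+2\lambda_0^\top\xi_0+\sum_{t\ge0}\big(2r_t^\top\xi_t+\xi_t^\top Q\xi_t\big). \tag{7}$$

*(ii) An admissible trajectory is optimal if and only if it has a costate sequence. This sequence is unique, and $\lambda_t=Px_t$ for large $t$.*

**Proof.** (i) Let $\eta_t$ be the input difference. By (5b),
$$u_t^\top R\eta_t\ge-\lambda_{t+1}^\top(\xi_{t+1}-A\xi_t).$$
The stage costs therefore differ by at least
$$2r_t^\top\xi_t+\xi_t^\top Q\xi_t+2\lambda_t^\top\xi_t-2\lambda_{t+1}^\top\xi_{t+1}.$$
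Sum over $t$ and use $\xi_t\to0$.

(ii) Sufficiency follows from (7). For necessity we use the usual reduction to a finite horizon [9]. Near the origin, the unconstrained regulator is feasible and $J^*(x)=x^\top Px$. For large $T$, the first $T$ optimal inputs thus locally minimize $\sum_{t<T}h(x_t,u_t)+x_T^\top Px_T$ over $\mathcal U^T$. The first-order conditions give (5) for $t<T$, with $\lambda_T=Px_T$. By (6), setting $\lambda_t=Px_t$ for $t>T$ continues the sequence.

The difference of two costate sequences solves $p_t=A^\top p_{t+1}$. It satisfies $B^\top p_t=0$ for large $t$, because the inputs are then interior. Controllability gives $p=0$. ∎

**Definition 2.** A block of consecutive stages is *singular* if some nonzero solution of $p_t=A^\top p_{t+1}$ satisfies
$$B^\top p_{t+1}\in\mathcal N(u_t)\quad\text{at every stage }t\text{ of the block}. \tag{8}$$

Such a $p$ describes a linear dependence among the gradients of the dynamics, the two endpoint constraints and the active input constraints. A block is therefore singular exactly when the LICQ of [3] fails on it.

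**Theorem 1.** *Let Assumptions 1–2 hold and let the data be generic. If $\ell$ consecutive stages of an optimal trajectory, from any initial state, are singular, then*
$$\ell\,(m-k)\le2n-1.$$

**Proof.** See Appendix A. ∎

### B. Optimality

Call the stages $t,\dots,t+N-1$ *stationary* if there are $\kappa\ge0$ and $\lambda_t,\dots,\lambda_{t+N}$, with $(\kappa,\lambda_{t+N})\ne0$, such that at each of these stages
$$\lambda_s=\kappa Qx_s+A^\top\lambda_{s+1},\qquad \kappa Ru_s+B^\top\lambda_{s+1}\in-\mathcal K(u_s). \tag{9}$$

Every plan is stationary. Indeed, it minimizes $\sum h$ for its own endpoints. By the supporting hyperplane theorem, it minimizes $\kappa\sum h+2\lambda_{t+N}^\top x_{t+N}$ over $\mathcal U^N$ for some nonzero pair with $\kappa\ge0$, and (9) follows.

If $\kappa=0$, every sub-block is singular. If $\kappa>0$, we can normalize to $\kappa=1$.

**Lemma 2.** *Let $(N-1)q\ge2n$. If every block of $N$ consecutive stages of an admissible trajectory is stationary, then the trajectory is optimal.*

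**Proof.** The inputs are interior from some time $T$ on. Theorem 1, applied to the zero trajectory, shows that $N-1$ stages with interior inputs are nonsingular. Hence all windows starting at or after $T$ have $\kappa=1$.

The difference between the costates of two consecutive such windows solves $p_s=A^\top p_{s+1}$ and (8) on their $N-1$ common stages, so it vanishes. The costates therefore join into one solution of (5) for $t\ge T$. They tend to zero, since on each window they are the unique solution of a fixed linear system whose right-hand side tends to zero. By Lemma 1, the tail from $T$ is optimal.

Now suppose that the tail from $t+1$ is optimal, with costate sequence $\lambda$. Its first $N-1$ stages are nonsingular by Theorem 1. The window starting at $t$ therefore has $\kappa=1$, and its costates agree with $\lambda$ from time $t+1$ on. Thus $\lambda$ extends to time $t$, and the tail from $t$ is optimal. Backward induction finishes the proof. ∎

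This induction uses the LICQ only on trajectories already known to be optimal, which is why Theorem 1 suffices for a global result.

### C. Performance Improvement

**Theorem 2.** *Let Assumptions 1–2 hold, let the data be generic, and let $(N-1)(m-k)\ge2n$. For each $c>0$ there is $\rho<1$ such that, for every $x_S$ and every admissible first trajectory with $J^0\le c$,*
$$J^j-J^*(x_S)\le\rho\,\big(J^{j-1}-J^*(x_S)\big)\qquad\text{for all }j\ge1.$$
*The closed-loop trajectories converge geometrically in $\ell^2$ to the optimal trajectory.*

**Proof.** We consider all iterations of all runs with $J^0\le c$, and write $\Delta=J^{j-1}-J^j$.

*Step 1: limits are optimal.* Take any sequence of such iterations with $\Delta\to0$. Select a time in each and shift it to zero. Along a subsequence, the shifted trajectories converge stage by stage, and the limit is admissible by Fatou's lemma.

Stage $s$ of the closed loop is the first stage of the plan at time $s$. By (4), each plan therefore differs from the corresponding closed-loop stages by $O(\sqrt\Delta)$. Normalize $(\kappa,\lambda_{t+N})$ to unit length and pass to the limit in (9), using that $\mathcal K$ has a closed graph. Every window of the limit is stationary. By Lemma 2 the limit is optimal, and by Theorem 1 it has no singular block of $N-1$ stages.

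*Step 2: the costates are bounded.* There are $\Delta_0,C_1>0$ such that, when $\Delta\le\Delta_0$, every plan satisfies (9) with $\kappa=1$ and costates bounded by $C_1$. Otherwise, unit-length multipliers would have $\kappa\to0$ along a sequence as in Step 1, and the limit would contain a singular block. Fix such costates $\lambda_{s|t}$.

*Step 3: consecutive costates nearly agree.* For $t\le s\le t+N-1$, put $p_s=\lambda_{s|t}-\lambda_{s|t-1}$. We claim that, after decreasing $\Delta_0$, there is $C_2$ with
$$\max_s\|p_s\|\le C_2d_t. \tag{10}$$
If not, take a sequence with $\Delta\to0$, $p\ne0$ and $d_t/\max_s\|p_s\|\to0$. Apply Step 1 at the times $t-1$.

Eventually, only constraints that are active in the limit can be active in the two plans. Their gradients are independent, so the input multipliers $\mu$ are bounded. Subtracting the two instances of (9) gives, on the $N-1$ common stages,
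$$p_s-A^\top p_{s+1}=O(d_t),$$
$$B^\top p_{s+1}+\sum_l(\mu^l_{s|t}-\mu^l_{s|t-1})\nabla g_l(u_{s|t})=O(d_t).$$
Divide by $\max_s\|p_s\|$. The rescaled multiplier differences stay bounded, again by independence of the gradients. A subsequential limit gives a nonzero solution of $p_s=A^\top p_{s+1}$ satisfying (8) on $N-1$ stages. This contradicts Step 1.

*Step 4: contraction.* Let $\Delta\le\Delta_0$. Put $\lambda_0=\lambda_{0|0}$ and $\lambda_{t+1}=\lambda_{t+1|t}$. This bounded sequence satisfies (5b) along the closed loop. Its residuals are $r_0=0$ and $r_t=\lambda_{t|t}-\lambda_{t|t-1}$. Applying (7) with $\xi_0=0$, then (10) and (4), we obtain
$$J^j-J^*(x_S)\le\sum_{t\ge1}r_t^\top Q^{-1}r_t\le\|Q^{-1}\|C_2^2\,\Delta.$$
If $\Delta>\Delta_0$, the left-hand side is at most $(c/\Delta_0)\Delta$. Hence $J^j-J^*(x_S)\le C\Delta$ in both cases, and $\rho=C/(1+C)$ works.

Finally, the optimal trajectory minimizes a squared Hilbert norm over a convex set. Therefore
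$$\sum_th(x_t^j-x_t^*,u_t^j-u_t^*)\le J^j-J^*(x_S).\qquad∎$$

## V. Necessity of the Horizon Bound

In this section $n\ge2$, Assumption 1 holds, and $\mathcal U$ is a product of $k$ Euclidean unit balls:
$$u=(u^1,\dots,u^k),\qquad g_l(u)=\|u^l\|^2-1.$$
Constraint $l$ has a positive multiplier at stage $t$ exactly when the block $v_t^l$ is nonzero. We call a stage *strictly saturated* if this holds for every $l$.

**Lemma 3.** *Let the data be generic. Suppose that an optimal trajectory with $x_0\ne0$ is strictly saturated at stages $1,\dots,N-1$. Suppose also that a solution of $p_t=A^\top p_{t+1}$ satisfies (8) at these stages, while $B^\top p_1\notin\mathcal N(u_0)$. Then LMPC with horizon $N$ has a suboptimal fixed point for some initial state.*

**Proof.** Let $\lambda$ be the costate sequence. For small $\sigma\ne0$, replace stage $0$ by
$$u_0^\sigma=\varphi\big(B^\top(\lambda_1+\sigma p_1)\big),\qquad x_0^\sigma=A^{-1}(x_1-Bu_0^\sigma).$$
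We have $u_0^\sigma\ne u_0$, since otherwise subtracting the two optimality conditions gives $B^\top p_1\in\mathcal N(u_0)$. The new trajectory is not optimal: by uniqueness, its costates would equal $\lambda$ from time $1$ on, forcing $u_0^\sigma=u_0$.

Initialize LMPC with this trajectory. Since $V^0\ge J^*$, with equality at $x_t$ for $t\ge1$, the controller reproduces the tail once it reaches $x_1$.

At time $0$, the costates $\lambda+\sigma p$ satisfy (9) with $\kappa=1$, because the input multipliers at stages $1,\dots,N-1$ remain positive. The stored window thus solves the convex problem (3) if $2(\lambda_N+\sigma p_N)$ is a subgradient of $V^0$ at $x_N$. By (7), every stored pair $(x,c)$, including $(0,0)$, satisfies
$$c\ge J^*(x)\ge J^*(x_N)+2\lambda_N^\top(x-x_N)+(x-x_N)^\top Q(x-x_N).$$

The stored states different from $x_N$ stay a positive distance from it, uniformly for small $\sigma$. Indeed, $x_t\to0$, and if $x_N=0$ then all later states vanish. Moreover $x_0^\sigma\to x_0$, and $x_0\ne x_N$ because $J^*(x_0)>J^*(x_N)$.

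For small $\sigma$, the quadratic term therefore dominates $2\sigma p_N^\top(x-x_N)$ at every stored state. This proves the subgradient inequality. The trajectory is reproduced, so the stored data never change. ∎

We will use an explicit form of the problem for stable $A$. In that case $\lambda_t=\sum_{s\ge t}(A^\top)^{s-t}Qx_s$. With $W=\sum_{s\ge0}(A^\top)^sQA^s$, this gives
$$v_t=Ru_t+(\mathcal Hu)_t+z_t,\qquad z_t=B^\top WA^{t+1}x_0. \tag{11}$$
The operator $\mathcal H$ is positive semidefinite and bounded on both $\ell^2$ and $\ell^\infty$. It is linear in $Q$ and norm-continuous in $(A,B,Q)$.

The optimal inputs minimize $\langle u,(R+\mathcal H)u\rangle+2\langle z,u\rangle$ over a fixed closed convex subset of $\ell^2$. By strong convexity, $u$ and $v$ depend continuously on $(R,\mathcal H,z)$.

**Theorem 3.** *Let $n\ge2$, let Assumption 1 hold, and let $\mathcal U$ be a product of $k$ Euclidean unit balls.*

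*(i) If $k<m$, there is a nonempty open set of data such that, for all generic data in it and all $N\ge1$ with $(N-1)(m-k)<2n$, LMPC has a suboptimal fixed point for some initial state.*

*(ii) If $k=m$, the same conclusion holds for all generic data with stable $A$ and for every $N\ge1$.*

**Proof.** (i) Let $\ell=\lfloor(2n-1)/q\rfloor$, so that $\ell\ge N-1$. Lemma 5 in Appendix B gives an open set of data for which some optimal trajectory begins with a singular block of $\ell$ strictly saturated stages. Let $p$ satisfy (8) there.

Prepend the stage $u_{-1}=\varphi(B^\top\lambda_0)$, $x_{-1}=A^{-1}(x_0-Bu_{-1})$. The extended trajectory is optimal by Lemma 1. Its initial state is nonzero, since the optimal trajectory from the origin vanishes. As $(\ell+1)q\ge2n$, Theorem 1 shows that $p$ violates (8) at the added stage. Shift time by one and apply Lemma 3.

(ii) Let $a^\top$ be the first row of $B^\top WA$. For $t\ge1$, each row of $B^\top WA^{t+1}$ is linearly independent of $a^\top$. To see this, note that the relevant minors are rational functions of the data. They are nonzero when $A$ is diagonal with distinct entries in $(0,1)$, $Q=I$, and all entries of $B$ equal one. Hence they are nonzero for generic data.

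We can therefore choose a segment that avoids the origin, crosses $\{a^\top x=0\}$, and on which no entry of $B^\top WA^{t+1}x$ vanishes for $1\le t<N$. Let $x_0$ range over a large multiple of this segment.

The term $Ru_t+(\mathcal Hu)_t$ in (11) is bounded independently of $x_0$. Thus stages $1,\dots,N-1$ are strictly saturated throughout, while $u_0^1$ takes the values $1$ and $-1$ at the two ends. By continuity, $u_0^1=0$ somewhere on the segment. At that point $\mathcal N(u_t)=\mathbb R^m$ for $1\le t<N$, and Lemma 3 applies to any $p$ with $(B^\top p_1)^1\ne0$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 3, the following are equivalent:*

- *For almost all data, LMPC with horizon $N$ converges to the optimum from every initial state and every admissible first trajectory.*
- $(N-1)(m-k)\ge2n$.

**Remark 1.** For $m\ge2$, replace the box by $\{u:\sum_iu_i^{2r}\le1\}$. This set is arbitrarily close to the box for large integers $r$, yet it has $k=1$. For generic data, Theorem 2 applies with $N=1+\lceil2n/(m-1)\rceil$ for every $r$. The rate may depend on $r$.

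**Remark 2.** Genericity cannot be dropped from Theorem 2. Take two identical copies of a single-input problem from Theorem 3(ii), and constrain their inputs jointly to the unit disc. Initialize one copy at a suboptimal fixed point and the other at rest. Problem (3) has a unique solution and is invariant under a sign change of the second copy. That copy therefore stays at rest, and the fixed point persists.

## VI. Conclusions

For generic linear-quadratic problems satisfying Assumptions 1–2 with $k<m$, the horizon $1+\lceil2n/(m-k)\rceil$ makes LMPC globally and geometrically convergent to the optimum. For products of balls, no shorter horizon has this property for almost all data. The contraction factor comes from a compactness argument and is not explicit. State constraints, which add multipliers to the adjoint equation, are not covered.

## VII. Appendix

### A. Proof of Theorem 1

We may assume $q\ge1$. The optimality and singularity conditions imply algebraic relations, and these survive any field embedding. We choose an embedding in which the modes of $A$ have separated sizes. Each singular stage then requires $q$ ties between dominant modes, and only $2n-1$ ties are available.

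We use standard facts on dimensions of images and fibers of complex algebraic sets [10]. All transposes are taken without conjugation.

*Step 1: two algebraic sets.* Consider the triples $(u,w,v)\in\mathbb C^{3m}$ for which there is a set $\mathcal A$ of at most $k$ indices such that
$$\begin{gathered}g_l(u)=0\ \ (l\in\mathcal A),\qquad \{\nabla g_l(u)\}_{l\in\mathcal A}\text{ is independent},\\ w,v\in\operatorname{span}\{\nabla g_l(u)\}_{l\in\mathcal A}.\end{gathered} \tag{12}$$
For a given $\mathcal A$, the point $u$ ranges over a set of dimension at most $m-\#\mathcal A$. The triples therefore form a set of dimension at most $m+k$, and the pairs $(u,v)$ a set of dimension at most $m$.

Let $\mathcal V$ and $\mathcal C$ be the Zariski closures of the sets of points $(c,cu,w,v)$ and $(c,cu,v)$, respectively, where $c\ne0$ and (12) holds. We use three properties.

- Both sets are invariant under scaling $v$ and under jointly scaling the first two components. The set $\mathcal V$ is also invariant under scaling $w$.
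- The coordinate $c$ is nonconstant on each irreducible component. Hence every slice with fixed $c$, including $c=0$, has dimension at most $m+k$ in $\mathcal V$ and at most $m$ in $\mathcal C$.
- If $(1,0,w,v)\in\mathcal V$, then $w=0$. Indeed, (12) implies $w\prod_lg_l(u)=0$, and $g_l(0)\ne0$.

**Lemma 4.** *There are a complex $n\times m$ matrix $B_0$ and complex symmetric matrices $P_0,R_0$, with entries algebraically independent over $\mathbb F$, such that:*

*(a) $(0,u,R_0u)\in\mathcal C$ implies $u=0$.*

*(b) If $\pi\in\mathbb C^n$ and $(c,y)\in\mathbb C^{1+n}$ are nonzero, and*
$$(c,\ u,\ B_0^\top\pi,\ R_0u+B_0^\top P_0y)\in\mathcal V$$
*for some $u$, then $\#\operatorname{supp}\pi+\#\operatorname{supp}(c,y)\ge q+2$.*

**Proof.** We choose $R_0$, $P_0$ and $B_0$ in this order, each outside a proper algebraic set. Algebraic independence excludes only countably many further such sets.

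For $u\ne0$, the equation $R_0u=v$ imposes $m$ independent linear conditions on a symmetric matrix. The slice $c=0$ of $\mathcal C$ has projective dimension at most $m-1$, so a general $R_0$ satisfies (a).

The same count on the slice $c=1$ of $\mathcal V$, together with the third property above, shows that for general $R_0$ the cone
$$\mathcal W=\{w:(1,u,w,R_0u)\in\mathcal V\text{ for some }u\}$$
has dimension at most $k$. Next choose $P_0$ with all minors nonzero. The Hilbert matrix shows that this is possible for symmetric matrices.

Fix two supports of total size at most $q+1$, and note that $q+1\le n$. Up to separate scalings, the vectors $\pi$ and $(c,y)$ with these supports form a family of dimension at most $q-1$. It suffices to show that each member excludes a set of matrices $B_0$ of codimension at least $q$.

If $y=0$, scale to $c=1$. The condition becomes $B_0^\top\pi\in\mathcal W$, which has codimension at least $m-k=q$.

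If $y\ne0$, then $\pi$ and $P_0y$ are independent. Otherwise $P_0y$ would vanish in at least $n-\#\operatorname{supp}\pi\ge\#\operatorname{supp}y$ entries, and a minor of $P_0$ would be zero. The linear map $B_0\mapsto(B_0^\top\pi,B_0^\top P_0y)$ is therefore onto $\mathbb C^{2m}$. Its value must lie in
$$\{(w,v-R_0u):(c,u,w,v)\in\mathcal V\},$$
which has dimension at most $m+k$. The codimension is again at least $q$. ∎

*Step 2: the embedding.* Tails of optimal trajectories are optimal, so we may take the singular stages to be $0,\dots,\ell-1$. Let $p$ satisfy (8), and put $w_t=B^\top p_{t+1}$. Choose $T\ge\ell$ with $\lambda_T=Px_T$. Then $(u_t,w_t,v_t)$ satisfies (12) for $t<\ell$, and $(u_t,0,v_t)$ satisfies it for $t<T$.

By (6), $Q$ is a rational function of $(A,B,P,R)$. Comparing transcendence degrees shows that the entries of $(A,B,P,R)$ are algebraically independent over $\mathbb F$.

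Let $\mathbb K$ be the field of complex Puiseux series in $\varepsilon$, which is algebraically closed [7]. Give a series with leading exponent $e$ the absolute value $2^{-e}$, and use the maximum norm $|\cdot|$ for vectors and matrices. Then $|a+b|\le\max(|a|,|b|)$. A series with $|a|\le1$ has a *residue*, namely its constant term. Taking residues preserves polynomial identities with complex coefficients.

Put $M=nT+1$. Choose a complex $n\times n$ matrix $S$ and numbers $a_1,\dots,a_n$ that are algebraically independent over $\mathbb F(B_0,P_0,R_0)$. Assign
$$A\mapsto S\operatorname{diag}(a_i\varepsilon^i)S^{-1},\quad B\mapsto SB_0,\quad P\mapsto\varepsilon^MS^{-\top}P_0S^{-1},\quad R\mapsto R_0.$$
The images are algebraically independent over $\mathbb F$. Indeed, a relation would persist at $\varepsilon=1$, where these formulas define a rational map with dense image, evaluated at algebraically independent arguments.

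The field $\mathbb K$ is algebraically closed and has infinite transcendence degree over $\mathbb F$. The assignment therefore extends to an $\mathbb F$-embedding of the field generated by the data, $P$, and the entries of $x_t,u_t,\lambda_t,p_t$ for $t\le T$.

We keep the same symbols for the images and change state coordinates by $S$. Now
$$A=\operatorname{diag}(a_i\varepsilon^i),\qquad B=B_0,\qquad P=\varepsilon^MP_0,\qquad R=R_0.$$
The dynamics, both adjoint recursions, $\lambda_T=Px_T$, (6), (12) and $p\ne0$ all remain valid. By the Nullstellensatz, points over $\mathbb K$ constructed from (12) as in Step 1 satisfy the equations of $\mathcal V$ and $\mathcal C$.

*Step 3: the stages decouple.* Define
$$y_t=\varepsilon^MA^{t+1}x_0,\qquad \beta_t=\max(1,|y_t|),\qquad \Gamma=\max_{t<T}|u_t|,\qquad \delta=2^{-M}.$$
The sequence $|y_t|$ is nonincreasing, and $|y_t|\ge2^{-nt}|y_0|$. Hence $\delta\beta_0<\beta_t$ for $t<T$.

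By (5a) and (6), the vector $e_t=\lambda_t-Px_t$ satisfies
$$e_T=0,\qquad e_t=A^\top(e_{t+1}+GAx_t+PBu_t).$$
We have $|P|\le\delta$ and $|x_t-A^tx_0|\le\Gamma$. Also $|G|\le\delta^2$, since $R_0$ is invertible. It follows that $|e_{t+1}|\le\delta\max(|y_t|,\Gamma)$, and so
$$\big|v_t-R_0u_t-B_0^\top P_0y_t\big|\le\delta\max(|y_t|,\Gamma)\qquad(t<T). \tag{13}$$

Suppose that $\Gamma>\beta_0$. Take $t$ with $|u_t|=\Gamma$, and let $c$ be the inverse of a largest entry of $u_t$. By (13), the point $(c,cu_t,cv_t)$ has residue $(0,\bar u,R_0\bar u)\in\mathcal C$ with $\bar u\ne0$. This contradicts Lemma 4(a).

Thus $\Gamma\le\beta_0$, and the error in (13) is strictly smaller than $\beta_t$. If $|u_t|>\beta_t$ at any stage, the same normalization again contradicts Lemma 4(a). Hence $|u_t|\le\beta_t$ for all $t<T$.

*Step 4: counting ties.* For $t<\ell$, let $\mathcal I_t\subseteq\{1,\dots,n\}$ index the entries of $p_{t+1}$ of largest absolute value. Let $\mathcal J_t\subseteq\{0,\dots,n\}$ do the same for $(1,y_t)$. Let $\alpha$ and $c$ be inverses of largest entries of these two vectors, respectively.

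By Step 3, the point $(c,cu_t,\alpha w_t,cv_t)$ has a residue in $\mathcal V$ of the form in Lemma 4(b), with supports $\mathcal I_t$ and $\mathcal J_t$. Therefore
$$(\#\mathcal I_t-1)+(\#\mathcal J_t-1)\ge q. \tag{14}$$

From one stage to the next, the absolute value of entry $i$ of $p_{t+1}$ is multiplied by $2^i$. Consequently $\max\mathcal I_t\le\min\mathcal I_{t+1}$, and
$$\sum_{t<\ell}(\#\mathcal I_t-1)\le n-1.$$
The absolute value of entry $j$ of $(1,y_t)$ is multiplied by $2^{-j}$. Consequently $\min\mathcal J_t\ge\max\mathcal J_{t+1}$, and
$$\sum_{t<\ell}(\#\mathcal J_t-1)\le n.$$
Summing (14) gives $\ell q\le2n-1$. ∎

### B. Singular Blocks of Maximal Length

**Lemma 5.** *Let $\mathcal U$ be a product of $k$ Euclidean unit balls, with $k<m\le n$, and let $\ell=\lfloor(2n-1)/q\rfloor$. For a nonempty open set of data satisfying Assumption 1, some optimal trajectory begins with a singular block of $\ell$ strictly saturated stages.*

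**Proof.** We reverse the preceding count over the reals. We solve a separate system of $q$ equations for each stage, and then join the solutions by separating the time scales.

Let $\mathbb S$ be the product of the $k$ unit spheres, a manifold of dimension $q$. For a vector $w$ whose blocks are all nonzero, let $\nu(w)\in\mathbb S$ be its blockwise normalization.

Let $W_0\succ0$ be the $n\times n$ Hilbert matrix. Denote the columns of $B^\top$ by $b_i$ and those of $B^\top W_0$ by $f_j$. Any $n$ columns of $[I\ \ W_0]$ are independent. Hence any $n$ of the vectors $b_i,f_j$ can be prescribed by choosing $B$.

*Step 1: assigning modes to stages.* Write $n-1=\ell_1q+r$ with $0\le r<q$. Since $\ell q\ge2n-q>n-1$, we have $\ell_1<\ell$. For $0\le t<\ell$, choose integer intervals $\mathcal I_t\subseteq\{1,\dots,n\}$ and $\mathcal J_t\subseteq\{0,\dots,n\}$ with
$$\max\mathcal I_t=\min\mathcal I_{t+1},\qquad\min\mathcal J_t=\max\mathcal J_{t+1},$$
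as follows:

- At the first $\ell_1$ stages, their sizes are $(q+1,1)$.
- At the remaining stages before the last, their sizes are $(1,q+1)$.
- At the last stage, $\#\mathcal I_t=r+1$ and $\mathcal J_t=\{0,\dots,q-r\}$.

The intervals fit, because their total lengths are $n-1$ and $\ell q-(n-1)\le n$.

For stage $t$, put
$$\bar w=\sum_{i\in\mathcal I_t}\pi_ib_i,\qquad\bar z=\sum_{j\in\mathcal J_t\setminus\{0\}}\gamma_jf_j,$$
with $\gamma_0=1$ at the last stage. The $q$ unknowns of this stage are the consecutive ratios $\pi_{i+1}/\pi_i$ and $\gamma_{j-1}/\gamma_j$.

*Step 2: the last stage.* Here we solve $\varphi(\bar z)=\nu(\bar w)$. Fix $\hat u\in\mathbb S$ and $R\succ0$ with $R\hat u\notin\mathcal N(\hat u)$, and put $\hat z=-R\hat u-\hat u$. Then $\varphi(\hat z)=\hat u$, with positive multipliers.

Near $\hat z$, the map $\varphi$ is smooth and takes values in $\mathbb S$. If the columns of $E$ form an orthonormal basis of the tangent space at $\hat u$, then
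$$\varphi'(\hat z)=-E(E^\top RE+I)^{-1}E^\top,\qquad\nu'(\hat u)=EE^\top.$$
Both derivatives map onto the tangent space, and $\varphi'(\hat z)\hat z\ne0$.

Choose $f_1,\dots,f_{q-r}$ with sum $\hat z$ and independent images under $\varphi'(\hat z)$. Choose $r$ of the $b_i$, $i\in\mathcal I_{\ell-1}$, whose images under $\nu'(\hat u)$ complete these to a basis. Choose the remaining $b_i$ so that their sum is $\hat u$. This prescribes $q+1\le n$ vectors. Setting all coefficients to one gives a solution with invertible Jacobian, which persists under small changes of $B$.

*Step 3: the other stages.* Here we require corresponding blocks of $\bar w$ and $\bar z$ to be nonzero and parallel. Suppose that $\mathcal I_t=\{i\}$; the other case is symmetric. Consider the $m+1$ vectors consisting of the $k$ blocks of $b_i$, padded with zeros, and the $f_j$ with $j\in\mathcal J_t$.

The determinant of any $m$ of them is a nonzero polynomial in $B$, since it involves at most $m\le n$ of the vectors $b_i,f_j$. Perturb $B$ slightly so that all these determinants are nonzero, at all these stages.

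The unique linear dependence among the $m+1$ vectors then has no zero coefficient, and it gives the required solution. Its Jacobian is invertible, because any $q$ of these $f_j$ are independent modulo the span of the blocks of $b_i$.

*Step 4: joining the stages.* Collect the $\ell q$ ratios in a vector $\theta$, restricted to a small closed ball around the solutions just found. For small real $\varepsilon,\eta>0$, set
$$A=\operatorname{diag}(\varepsilon,\dots,\varepsilon^n),\qquad Q=\eta(W_0-A^\top W_0A)\succ0.$$
Then $W=\eta W_0$ in (11).

Define $p_0(\theta)$ and $y(\theta)$ so that, for each $t$, the vectors $A^{-(t+1)}p_0$ and $(1,A^{t+1}y)$ have the prescribed ratios on $\mathcal I_t$ and $\mathcal J_t$. Set the first entry of $p_0$ to one and the unused entries of $y$ to zero. This is consistent, since each consecutive ratio is assigned to only one stage. Put $x_0=y/\eta$.

A ratio assigned to stage $s$ takes $\varepsilon^{s-t}$ times its prescribed value at stage $t$. As $\varepsilon\to0$, the entries indexed by $\mathcal I_t$ and $\mathcal J_t$ therefore dominate all others at stage $t$. Uniformly in $\theta$, and with signs independent of $\theta$:

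- the direction of $w_t=B^\top(A^\top)^{-(t+1)}p_0$ tends to that of $\pm\bar w$;
- at the last stage, $z_t\to\bar z$;
- at earlier stages, $z_t$ diverges in the direction $\pm\bar z$, so $\varphi(z_t)\to\mp\nu(\bar z)$.

For fixed $\varepsilon$ and $\eta\to0$, the sequence $z$ is unchanged and $\mathcal H\to0$. The optimal inputs $u_t$ thus tend to $\varphi(z_t)$, uniformly in $\theta$. For small $\varepsilon$ and then small $\eta$, all blocks of $v_t$ are nonzero for $t<\ell$, so $u_t\in\mathbb S$.

Now consider the $\ell q$ equations
$$u_t=\Sigma_t\nu(w_t),\qquad 0\le t<\ell, \tag{15}$$
in local charts of $\mathbb S$. Here each $\Sigma_t$ is a fixed blockwise sign matrix, chosen to match the limiting solution. The limiting equations decouple, and their Jacobian is invertible by Steps 2–3. By Brouwer degree, every continuous system that is uniformly close enough to them has a solution in the ball.

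Choose $\varepsilon$ small, then $\eta$ small. Keep $x_0(\theta)$ and $p_0(\theta)$ fixed as functions of $\theta$, and let the data vary in a small neighborhood of $(A,B,Q,R)$. By the continuity noted after (11), the first $\ell$ stages remain strictly saturated and (15) remains solvable. At a solution, $w_t\in\mathcal N(u_t)$ for all $t<\ell$, which is (8). ∎
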